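# Subgradient Descent Learns Orthogonal Dictionaries from $\widetilde O(\theta^2n^3)$ Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bai, Jiang and Sun proved that randomly initialized Riemannian subgradient descent on an $\ell_1$ objective recovers an $n\times n$ orthogonal dictionary from $\widetilde O(\theta^{-2}n^4)$ Bernoulli–Gaussian samples of density $\theta$. Their simulations suggested that about $n^2$ samples might be enough. We show that the same iteration, with different step sizes, succeeds from $\widetilde O(\theta^2n^3)$ samples when $\theta\ge n^{-2/3}\,\mathrm{polylog}\,n$, and from $\widetilde O(n^3)$ samples at every density they consider. In the first regime, a run reaches accuracy $\varepsilon$ in $\mathrm{polylog}\,n+O(\theta^{-1}\log(n/\varepsilon))$ iterations. We also prove a matching lower bound for all methods that query the subgradient at a small number of separated points. Both results follow from one observation: the sampling noise of half of the data acts as a Gaussian privacy mechanism for the other half.

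## 1 Introduction

In orthogonal dictionary learning one observes $y_i=Ax_i$ for $i\in[m]$, where $A=[a_1,\dots,a_n]$ is an unknown orthogonal matrix and the $x_i$ are sparse. A natural way to find a column of $A$ is to solve

$$\min_{\|q\|=1}\ f(q)\doteq\sqrt{\frac\pi2}\cdot\frac1m\sum_{i=1}^m|q^\top y_i|\tag{1.1}$$

by Riemannian subgradient descent,

$$q^{(k+1)}=\frac{q^{(k)}-\eta^{(k)}v(q^{(k)})}{\|q^{(k)}-\eta^{(k)}v(q^{(k)})\|},\tag{1.2}$$

where $v(q)$ is a Riemannian subgradient of $f$ at $q$.

Bai, Jiang and Sun (2019), henceforth BJS, analyzed (1.2) for Bernoulli–Gaussian coefficients of density $\theta\in[1/n,1/2]$. They showed that $O(n\log n)$ uniformly random starts recover $A$ once $m\ge C\theta^{-2}n^4\log^3n$, with $\widetilde O(\theta^{-16/3}\varepsilon^{-8/3}n^4)$ iterations per start. Their experiments, with $n\le100$, succeeded near $m\asymp n^2$, and they left this gap open.

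### 1.1 Our contribution

**Theorem 1.1 (Informal version of Theorems 3.1 and 3.2).** *Let $\theta\ge n^{-2/3}\,\mathrm{polylog}\,n$. The following hold with high probability.*

1. *If $m\ge\theta^2n^3\,\mathrm{polylog}\,n$, then $O(n\log n)$ runs of (1.2) from uniformly random points recover $A$ to any accuracy, at a linear rate.*
2. *If $\theta^{-1}n\,\mathrm{polylog}\,n\le m\le\theta^2n^3/\mathrm{polylog}\,n$, then no method that evaluates the subgradient at $\mathrm{polylog}\,n$ points, separated by angles of $1/\mathrm{polylog}\,n$, finds a vector correlated with a column of a random $A$.*

The upper bound saves a factor $n/\theta^4$ over BJS, up to logarithms. Only the step sizes change. The algorithm uses no smoothing, added noise, sample splitting or data-dependent initialization. Its first phase belongs to the class in part 2, so $\theta^2n^3$ is the threshold for that class up to logarithms.

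The lower bound also shows that the $n^2$ scaling seen in simulations does not persist for fast schedules. At constant $\theta$ and $m\asymp n^2$, no schedule with nonincreasing step lengths approaches a column within $n^{1/150}$ iterations.

The results are asymptotic, and our logarithmic factors are large. The lower bound does not cover a large polynomial number of very short steps.

### 1.2 Related work

**Subgradient methods for dictionary learning.** Sun, Qu and Wright (2017) and Gilboa, Buchanan and Wright (2019) studied a smoothed form of (1.1). Zhu et al. (2019) obtained linear convergence of (1.2) from the geometry established by BJS, using geometrically decaying steps. Our final phase follows their argument. Wang, Zarifis and Diakonikolas (2026) place that geometry in a general framework, and Ruan (2025) proves general uniform convergence bounds for subdifferentials. To our knowledge, $n^4$ has remained the best sample bound for (1.2) from a random start.

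**Other algorithms.** Different methods can use fewer samples. Linear programming needs $O(n\log n)$ when $\theta\lesssim n^{-1/2}$ (Spielman, Wang and Wright, 2012; Błasiok and Nelson, 2016). For independent component analysis, which includes our model at constant $\theta$, Auddy and Yuan (2023) reach about $n^2$ samples with a specially designed initialization. Zhai et al. (2020) and Xue, Lau and Cai (2021) study $\ell_4$ and $\ell_3$ objectives, and Ricci, Bardone and Goldt (2025) quantify the cost of random initialization for FastICA. Our subject is the sample complexity of (1.2) itself, and our lower bound separates its fast schedules from the moment method of Auddy and Yuan.

**Dependence between iterates and data.** The standard tool is a leave-one-out or sign-flipped auxiliary trajectory (Chen et al., 2019). It relies on Lipschitz gradients, which (1.1) lacks. We use instead the principle that differential privacy prevents overfitting (Dwork et al., 2015), in the posterior form of Jung et al. (2020) and Shenfeld and Ligett (2021). The idea that randomness in the data can supply privacy appears in Bhaskar et al. (2011). We also use Gaussian conditioning (Bolthausen, 2014) and Lindeberg replacement (Chatterjee, 2006). The new ingredients are a reduction from exact adaptive subgradients to noisy ones, and the two estimates we derive from it.

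## 2 Preliminaries

**Problem setup.** The entries of $X=[x_1,\dots,x_m]$ are independent. Each is standard Gaussian with probability $\theta\in[1/n,1/2]$ and zero otherwise. We write $\Omega$ for the support of a generic column.

**First-order geometry.** With the convention $\operatorname{sign}(0)=0$, put

$$g(q)\doteq\sqrt{\frac\pi2}\cdot\frac1m\sum_i\operatorname{sign}(q^\top y_i)\,y_i,\qquad v(q)\doteq(I-qq^\top)g(q).$$

For fixed $q$, their expectations over $X$ are $\bar g(q)$ and $\bar v(q)$. The sampling error is $\xi\doteq g-\bar g$. Note that $f(q)=\langle q,g(q)\rangle$. The *length* of step $k$ is $\eta^{(k)}\|v(q^{(k)})\|$.

**Adaptive queries.** A *$T$-query procedure* is a randomized algorithm that adaptively chooses at most $T$ unit vectors $q^{(t)}$, sees $g(q^{(t)})$ after each choice, and returns an output. It has no other access to the data.

For $\gamma\in(0,1]$, a sequence of queries is *$\gamma$-separated* if $\sin\angle(q^{(s)},q^{(t)})\ge\gamma$ for all $s\ne t$. A procedure is said to have a property of query sequences if its queries have it for all possible answers.

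**Notation.** Throughout, $n$ exceeds a universal constant, and $C,c>0$ are universal constants. We write $q_{-1}$ for $q$ without its first coordinate, and

$$L\doteq\log n,\qquad\kappa\doteq\frac{1-\theta}{2\sqrt\theta},\qquad\Gamma\doteq\Big(\frac{TL}{\gamma}\Big)^3.$$

A quantity is *negligible*, written $\mathrm{negl}$, if its magnitude is at most $e^{-cL^2}$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Negligible quantities stay negligible when multiplied by a fixed power of $n$.

## 3 Main Result

We use two step size schedules.

- The *clipped schedule* is $\eta^{(k)}=\min\{\eta_*,\,2/\|v(q^{(k)})\|\}$ with $\eta_*=n/(\kappa L^9)$. Step $k$ is *clipped* if $\eta_*\|v(q^{(k)})\|>2$. The schedule ends after its first clipped step, or after $\lceil L^{14}\rceil$ steps.
- The *geometric schedule* $\mathrm{Geo}(\omega,\Delta)$ is $\eta^{(k)}=\omega\Delta\varrho^k/48$ with $\varrho=1-\theta\omega^2/1200$.

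**Theorem 3.1 (Recovering an orthogonal dictionary).** *Let $\varepsilon\in(0,1)$. Run (1.2) from $R$ independent uniform points of the sphere, in either of the following settings.*

*(a) $\theta\ge n^{-2/3}L^{50}$ and $m\ge\theta^2n^3L^{450}$. Each run uses the clipped schedule and then $\mathrm{Geo}(1/6,2/3)$.*

*(b) $\theta\ge1/n$ and $m\ge C\theta^2n^4L^3$. Each run uses $\mathrm{Geo}(\omega_0,\sqrt2)$ with $\omega_0=(6L)^{-1}(2\theta n)^{-3/2}$.*

*With probability at least $1-e^{-cL^2}-ne^{-R/(2n)}$, the selection rule of Section 3.4 returns $\widehat a_1,\dots,\widehat a_n$ with $\|\widehat a_i-a_i\|\le\varepsilon$ for all $i$, up to signs and order. The number of iterations per run is*

$$O\big(L^{14}+\theta^{-1}\log(n/\varepsilon)\big)\ \text{ in (a)},\qquad O\big(\theta^2n^3L^3+\theta^{-1}\log(1/\varepsilon)\big)\ \text{ in (b)}.$$

At the densities excluded from (a), part (b) needs only $\widetilde O(n^{8/3})$ samples.

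**Theorem 3.2 (Lower bound).** *Let $A$ be Haar distributed, and suppose*

$$\Gamma^4n/\theta\le m\le\theta^2n^3/\Gamma^{15}.\tag{3.1}$$

*Consider any $\gamma$-separated $T$-query procedure that outputs a unit vector. W.o.p., the output and all the queries satisfy $\|A^\top q\|_\infty\le30L\sqrt{T/n}$.*

For (1.2), a lower bound on the step lengths implies separation.

**Corollary 3.3.** *Let $A$ be Haar distributed, let $\delta\in(0,1]$, and assume (3.1) with $\gamma=\delta^2/L^3$. Run (1.2) from a uniform point, with step sizes chosen by any rule from the subgradients seen so far. W.o.p., $\|A^\top q^{(k)}\|_\infty\le30L\sqrt{T/n}$ for every $k\le T$ such that the first $k$ steps have length at least $\delta$.*

If the step lengths are nonincreasing, take $\delta=1/(10T)$. The shorter steps then move the iterate by at most $1/10$ in total, which gives the claim about $m\asymp n^2$ in Section 1.1. For rotation-invariant step rules, the corollary holds for each fixed $A$.

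The proofs have five parts.

1. At spread-out points, the population subgradient is essentially cubic in each coordinate (Section 3.1).
2. At adaptively chosen separated points, the sampling error is small in each coordinate (Section 3.2).
3. The largest initial coordinate therefore grows while the others stay small (Section 3.3).
4. Restarts find all the columns (Section 3.4).
5. Below the threshold, a few rows of $X$ can be made Gaussian with little effect on any procedure (Section 3.5).

**Rotating to identity.** From now on we work with $A^\top q$, so that $A=I$ and $y_i=x_i$.

### 3.1 Properties of the population objective

**Proposition 3.4.** *Let $q$ be a unit vector and $\rho=\|q_{-1}\|$.*

*(a) If $0<|q_j|\le q_1$ and $j\ne1$, then*

$$\frac{\bar g_j}{q_j}-\frac{\bar g_1}{q_1}\ \ge\ \frac{\theta\,(q_1^2-q_j^2)}{4\,(q_j^2+\theta\rho^2)^{1/2}\,(q_1^2+\theta\rho^2)}.$$

*(b) If $\rho\ge1/3$ and $\|q_{-1}\|_\infty\le\sqrt\theta/L$, there is a scalar $\lambda(q)$ with $|\bar g_j-\lambda(q)q_j|\le C\kappa|q_j|^3+\mathrm{negl}$ for all $j$.*

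*(c) If $\|q\|_\infty\le\sqrt\theta/L^4$, then $\bar g_j=\lambda(q)q_j-\kappa q_j^3\,(1+O(L^{-3}))+\mathrm{negl}$ for all $j$.*

### 3.2 Concentration of the empirical subgradient

**Proposition 3.5 (Uniform bound).** *If $m\ge n/\theta$, then with probability at least $1-e^{-n}$,*

$$\sup_q\|\xi(q)\|\le\Xi\doteq C\sqrt{\theta n\log m/m}.$$

At a random point, a coordinate of the signal has size about $\kappa n^{-3/2}$. Comparing this with $\Xi$ leads to $\theta^2n^4$ samples. The next theorem gains a factor of nearly $\sqrt n$ in each coordinate.

Call a query sequence *admissible* if it is $\gamma$-separated and each query has $\|q^{(t)}\|_\infty\le\gamma\sqrt\theta/L^2$. We will assume

$$\theta n\ge\Gamma,\qquad\Gamma^4n/\theta\le m\le n^{10}.\tag{3.2}$$

**Theorem 3.6 (Coordinatewise bound for adaptive queries).** *Assume (3.2). For every admissible $T$-query procedure, w.o.p., for all $t$ and $j$,*

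$$|\xi_j(q^{(t)})|\le\Gamma^2\sqrt{\frac\theta m}\,\Big(1+\sqrt n\,\max_{s\le t}|q_j^{(s)}|\Big).$$

### 3.3 Finding one basis vector

Following Gilboa, Buchanan and Wright (2019) and BJS, define

$$\mathcal S^{(i\pm)}\doteq\Big\{q\in\mathbb S^{n-1}:\ \pm q_i>0,\ \ q_j^2\le\big(1-\tfrac1{6L}\big)q_i^2\ \text{ for all }j\ne i\Big\}.$$

Call $q$ *typical* if $\sqrt L\le\sqrt n\|q\|_\infty\le L$ and both of the sets

$$H=\{j:2\le\sqrt n|q_j|\le3\},\qquad H'=\{j:\tfrac12\le\sqrt n|q_j|\le1\}$$

have at least $n/50$ elements. By symmetry it suffices to treat $\mathcal S^{(1+)}$.

**Theorem 3.7 (The clipped phase).** *In setting (a), fix a typical $q^{(0)}\in\mathcal S^{(1+)}$. W.o.p., the clipped schedule ends within distance $2/3$ of $e_1$.*

**Proposition 3.8 (Linear convergence).** *Suppose that $\sup_q\|\xi(q)\|\le\theta\omega/20$, and that either*

*(i) $(\omega,\Delta)=(1/6,2/3)$ and $\|q^{(0)}-e_1\|\le2/3$; or*

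*(ii) $(\omega,\Delta)=(\omega_0,\sqrt2)$ and $q^{(0)}\in\mathcal S^{(1+)}$.*

*Then $\mathrm{Geo}(\omega,\Delta)$ gives $\|q^{(k)}-e_1\|\le\Delta\varrho^k$ for all $k$.*

### 3.4 Recovering all basis vectors from multiple runs

Each $\mathcal S^{(i\pm)}$ contains the corresponding set of BJS with parameter $1/(5\log n)$. Their Lemma 3.9 therefore gives the following.

**Lemma 3.9 (BJS).** *Each $\mathcal S^{(i\pm)}$ has uniform measure at least $1/(4n)$.*

Some runs start outside these sets, so we use the following *selection rule*.

1. Stop each run once $\Delta\varrho^k\le\sqrt\theta/100$, and discard it if $f>1.05\,\theta$.
2. From each remaining point, run $\mathrm{Geo}(1/6,2/3)$ afresh until $\frac23\varrho^k\le\min\{\varepsilon,1/4\}$.
3. Group the results that are within distance $1/2$ of each other up to sign, and return one from each group.

### 3.5 Below the threshold

Fix $J\subset[n]$ of size $N=\lceil L^2\rceil$. Let $\mathbb P_J$ be the law of the data when the rows in $J$ are replaced by independent $\mathsf N(0,\theta)$ entries. Call a query sequence *flat* if it is $\gamma$-separated and its Gram–Schmidt orthonormalization has all entries at most $L^3/\sqrt n$ in magnitude.

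**Proposition 3.10 (Replacing a few rows).** *Assume (3.1). For every flat $T$-query procedure and every event $E$ determined by its output,*

$$\mathbb P(E)\le2\,\mathbb P_J(E)+\mathrm{negl},\qquad\mathbb P_J(E)\le2\,\mathbb P(E)+\mathrm{negl}.$$

The law $\mathbb P_J$ is invariant under rotations of the coordinates in $J$, so no procedure can single out one of them. This will give Theorem 3.2.

## 4 Proof Highlights

### 4.1 One half of the data masks the other

Split $[m]$ into two halves whose sizes differ by at most one, and let $I$ be either half. The split is used only in the analysis. The *noisy oracle* for $I$ answers the query $q^{(t)}$ with

$$\widetilde g^{(t)}=\sum_{i\in I}\operatorname{sign}(q^{(t)\top}x_i)\,x_i+\nu\zeta^{(t)},\qquad\nu\doteq\sqrt{\theta m}/\Gamma,$$

where the $\zeta^{(t)}$ are independent $\mathsf N(0,I_n)$ vectors.

To treat $\mathbb P$ and $\mathbb P_J$ together, call $x=D^{1/2}G$ a *mixed column* if $G\sim\mathsf N(0,I_n)$ and $D$ is an independent diagonal matrix whose diagonal entries are independent, each being either Bernoulli($\theta$) or the constant $\theta$.

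**Lemma 4.1 (Masking).** *Assume (3.2), and let the columns outside $I$ be independent mixed columns. Fix an admissible $T$-query procedure.*

*(a) There is an admissible $T$-query procedure for the noisy oracle such that, for every fixed value of $(x_i)_{i\in I}$, the two laws of the queries and the output are at negligible total variation distance.*

*(b) For the original procedure, w.o.p., for all $t$,*

$$\operatorname{dist}\big(g(q^{(t)}),\operatorname{span}\{q^{(s)}:s\le t\}\big)\ge c\sqrt{\theta n\gamma/(mL)}.$$

The proof reveals the projections $q^{(t)\top}x_i$ of the other half only up to a small Gaussian error. This determines most signs and keeps the conditional law Gaussian. Separation ensures that enough variance remains to split off the noise $\nu\zeta^{(t)}$.

### 4.2 Changing one entry

Given the noisy answers and the other columns, a column has relative density $1+\widetilde O(\Gamma\sqrt{n/m})$ when $T$ is polylogarithmic. This alone does not improve on Proposition 3.5.

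The gain comes from pairing a column with its reflection in coordinate $j$. If the reflection changes no sign, the two likelihoods are far closer and the two contributions to $\xi_j$ nearly cancel. A sign changes only on thin slabs, of width proportional to $|q^{(s)}_j|$.

For the lower bound we expand the same likelihood in one entry of the column. The Bernoulli–Gaussian and $\mathsf N(0,\theta)$ laws share three moments. The fourth-order terms add up to about $\sqrt m/(\theta n^{3/2})$, which is small below the threshold.

## 5 Discussion

**Many short steps.** The losses in Theorems 3.2 and 3.6 are polynomial in $T/\gamma$. We therefore do not determine the sample complexity of the schedule $k^{-3/8}/(100\sqrt n)$ used by BJS. Nearby queries can carry additional information: two queries on opposite sides of a single kink of $f$ reveal a data column.

**Very sparse coefficients.** For $\theta\ll n^{-2/3}$ we prove only the bound $\widetilde O(\theta^2n^4)$. We do not know whether $\widetilde O(\theta^2n^3)$ holds there.

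**Complete dictionaries.** Whitening couples the two halves of the data, so non-orthogonal dictionaries would need a new version of Lemma 4.1.

## A Technical tools

Besides the scalar Chernoff and Bernstein inequalities, we use four standard facts.

- **Matrix Chernoff (Tropp, 2012).** Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $b$, with mean $\succeq\mu I$. It is $\succeq\frac\mu2I$ with probability at least $1-de^{-\mu/(8b)}$.
- **Freedman (1975).** A martingale $M$ started at zero, with increments bounded by $b$ and predictable variance $V$, satisfies $\mathbb P(|M|\ge t,\ V\le s)\le2e^{-t^2/(2s+2bt)}$.
- **Sheppard's formula.** Centered Gaussians $Z,Z'$ with correlation $r$ satisfy $\mathbb E\operatorname{sign}Z\operatorname{sign}Z'=\frac2\pi\arcsin r=\sum_{k\text{ odd}}c_kr^k$, where $c_k\ge ck^{-3/2}$.
- **Sign patterns.** For $m\ge n$ vectors in $\mathbb R^n$, the vector $(\operatorname{sign}q^\top x_i)_{i\le m}$ takes at most $(Cm)^n$ values.

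## B Proofs for Section 3.1

Let $Z_j=\|q_{\Omega\setminus\{j\}}\|^2$. Conditioning on $\Omega$ gives

$$\bar g_j=\theta q_j\,\mathbb E(q_j^2+Z_j)^{-1/2},\tag{B.1}$$

read as zero when $q_j=0$. In particular $|\bar g_j|\le\theta$. Also $\|\bar g\|\le\sqrt\theta$, because $\langle u,\bar g\rangle\le\mathbb E\|u_\Omega\|\le\sqrt\theta$ for unit $u$.

**Part (a).** Let $Z=\|q_{\Omega\setminus\{1,j\}}\|^2$. As in BJS, (B.1) gives

$$\frac{\bar g_j}{q_j}-\frac{\bar g_1}{q_1}=\theta(1-\theta)\,\mathbb E\big[(q_j^2+Z)^{-1/2}-(q_1^2+Z)^{-1/2}\big].$$

The integrand is convex and decreasing in $Z$, and $\mathbb EZ\le\theta\rho^2$. Apply Jensen's inequality, and then $a^{-1/2}-b^{-1/2}\ge(b-a)/(2b\sqrt a)$ for $0<a\le b$.

**Parts (b) and (c).** Put $\chi(z)=\max\{z,\theta/100\}^{-1/2}$ and $\lambda(q)=\theta\,\mathbb E\chi(\|q_\Omega\|^2)$. Under (b), each $Z_j$ dominates a sum of independent terms in $[0,\theta/L^2]$ with total mean at least $\theta/10$. So $Z_j\ge\theta/100$ w.o.p., and

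$$\bar g_j-\lambda(q)q_j=\theta(1-\theta)\,q_j\,\mathbb E\big[\chi(q_j^2+Z_j)-\chi(Z_j)\big]+\mathrm{negl}.$$

Part (b) follows because $\chi$ is $C\theta^{-3/2}$-Lipschitz. Under (c), Bernstein's inequality shows that w.o.p. both $Z_j$ and $q_j^2+Z_j$ lie in $\theta(1\pm2L^{-3})$. On that interval $\chi'=-\frac12\theta^{-3/2}(1+O(L^{-3}))$, which gives (c). ∎

## C Proofs for Sections 3.2 and 4.1

### C.1 Proof of Proposition 3.5

For a unit vector $u$,

$$\mathbb Ee^{(u^\top x)^2/4}=\mathbb E(1-\|u_\Omega\|^2/2)^{-1/2}\le1+\theta.$$

A $1/2$-net of the sphere of size $5^n$ gives $\mathbb Ee^{\|X\|^2/16}\le5^ne^{\theta m}$. Since $n\le\theta m$, the $L^n$ norm of $\|X\|$ is at most $C\sqrt{\theta m}$.

By symmetrization, the $L^n$ norm of $m\sup_q\|\xi(q)\|$ is at most a constant times that of

$$\max_{u\text{ in the net}}\ \sup_q\ \sum_i\epsilon_i\operatorname{sign}(q^\top x_i)\,u^\top x_i,$$

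where the $\epsilon_i$ are independent random signs. Given $X$, this is a maximum of at most $(Cm)^n$ sub-Gaussian variables with parameter $\|X\|$. Its conditional $L^n$ norm is thus at most $C\|X\|\sqrt{n\log m}$. Markov's inequality completes the proof. ∎

### C.2 The sign vectors are well conditioned

Put $\tau=\gamma/(T^2L)$ and $\sigma=\tau\sqrt\theta$. For a query sequence, let $s(x)=(\operatorname{sign}q^{(t)\top}x)_t$. Call a mixed column *deep* if $|q^{(t)\top}x|\ge3\sigma$ and $q^{(t)\top}Dq^{(t)}\le2\theta$ for all $t$.

**Lemma C.1.** *Assume (3.2). W.o.p., simultaneously for all admissible sequences of length at most $T$,*

$$\sum_{i\notin I,\ x_i\text{ deep}}s(x_i)s(x_i)^\top\otimes D_i\ \succeq\ \frac{\theta m\gamma}L\,I.$$

*Proof.* Fix an admissible sequence. The span of any two queries has an orthonormal basis with entries at most $2\sqrt\theta/L^2$. By Bernstein's inequality, w.o.p. $u^\top Du\in[0.8\theta,1.2\theta]$ for every query $u$ and every unit vector $u$ in any of these spans.

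Condition on such a $D$. The Gaussians $q^{(t)\top}x$ have a correlation matrix $P$ with off-diagonal entries at most $\sqrt{1-\gamma^2/4}$ in magnitude. We use the Hadamard-power argument familiar from neural tangent kernels (Oymak and Soltanolkotabi, 2020). Every entrywise power $P^{\circ k}$ is positive semidefinite, and $P^{\circ k}\succeq I/2$ for $k\ge8\gamma^{-2}\log(2T)$ by diagonal dominance. Sheppard's formula gives

$$\mathbb E[ss^\top\mid D]\succeq c\gamma L^{-1/2}I.$$

Call $x$ *very deep* if $\|x\|\le n$ and, for all $t$, $|q^{(t)\top}x|\ge4\sigma$ and $q^{(t)\top}Dq^{(t)}\le1.5\theta$. Given $D$ as above, this fails with probability at most $CT\tau$. Restricting to very deep columns therefore costs at most $CT^2\tau=C\gamma/L$ in operator norm. For each row $k$ we obtain

$$\mathbb E\big[D_{kk}\,\mathbf 1\{x\text{ very deep}\}\,ss^\top\big]\succeq c\theta\gamma L^{-1/2}I.$$

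By matrix Chernoff, the corresponding sum over $i\notin I$ is $\succeq(\theta m\gamma/L)I$, except with probability $T\exp(-c\theta m\gamma/(TL))$.

Condition (3.2) allows a union bound over $k$ and over an $n^{-10}$-net of the admissible sequences, which has size $e^{CnTL}$. Since $\sigma\ge n^{-2}$, a column that is very deep for a net point is deep, with the same signs, for every sequence within $n^{-10}$ of it. The matrix in the lemma is block diagonal over $k$, so the claim follows. ∎

### C.3 Proof of Lemma 4.1

**Revealing the other half.** Condition on the matrices $D_i$, $i\notin I$. Let $\epsilon_{ti}$ be auxiliary independent standard Gaussians. Initially every column outside $I$ is *hidden*. In round $t$ we make three batches of observations.

1. For each hidden column, observe $z_{ti}=q^{(t)\top}x_i+\sigma\epsilon_{ti}/L$.
2. For each hidden column with $|z_{ti}|<2\sigma$ or $q^{(t)\top}D_iq^{(t)}>2\theta$, observe $G_i$. This column is no longer hidden.
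3. Observe $W_t=\sum_{i\notin I}\widehat s_{ti}x_i$. Here $\widehat s_{ti}=\operatorname{sign}z_{ti}$ for hidden columns, and $\widehat s_{ti}$ is the true sign for the others.

We answer the procedure using $W_t$ as the contribution of the columns outside $I$.

Let $\mathcal G$ be the event that Lemma C.1 holds and all $|\epsilon_{ti}|\le L$. It holds w.o.p. and does not involve the columns in $I$. On $\mathcal G$, every $\widehat s_{ti}$ is the true sign, so the answers are exact. Deep columns also remain hidden. Writing $\widehat s_i=(\widehat s_{1i},\dots,\widehat s_{ti})$, we thus have on $\mathcal G$, in every round,

$$\sum_{i\text{ hidden}}\widehat s_i\widehat s_i^\top\otimes D_i\succeq(\theta m\gamma/L)\,I.\tag{C.1}$$

**The remaining variance.** Each observation is a linear functional of the Gaussian vector $(G,\epsilon)$, chosen using earlier observations. Let $K$ be the covariance matrix of the functionals chosen so far, with their coefficients regarded as fixed. Let $\Pi$ be the coordinate projection onto the observations of type 3.

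Given the observations of types 1 and 2, a hidden column has covariance

$$C_i=D_i^{1/2}\Big(I+\frac{L^2}{\sigma^2}\sum_{s\le t}D_i^{1/2}q^{(s)}q^{(s)\top}D_i^{1/2}\Big)^{-1}D_i^{1/2}\ \succeq\ \frac{\tau^2}{3TL^2}D_i.$$

The block of $K$ for types 1 and 2 is positive definite. Its Schur complement is

$$\Sigma=\sum_{i\text{ hidden}}\widehat s_i\widehat s_i^\top\otimes C_i.$$

Under (C.1),

$$\Sigma\succeq\frac{\theta m\gamma^3}{3T^5L^5}I\succ\nu^2I,\qquad\text{so}\qquad K-\nu^2\Pi\succ0.$$

Modify the process to halt before any batch that would violate $K-\nu^2\Pi\succ0$. Positive definiteness passes to principal submatrices, so no halt occurs on $\mathcal G$. Call this the *real process*.

**Part (a).** The *simulated process* uses the same rules for choosing functionals and halting. It draws each batch from its conditional law, given the values drawn earlier, under $\mathsf N(0,K-\nu^2\Pi)$. If $W_t'$ is the drawn value of type 3, it answers the procedure using $W_t=W_t'+\nu\zeta^{(t)}$.

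Fix the columns in $I$, the $D_i$ and the procedure's random seed. Let $o$ list all observations, with $W_t$ in the type 3 positions. In both processes the final matrix $K=K(o)$ is the same function of $o$. Let $\varphi_K$ denote the density of $\mathsf N(0,K)$.

Multiplying conditional densities, the real process gives $o$ the density $\varphi_{K(o)}(o)$. The simulated process gives it the density

$$\int\varphi_{K(o)-\nu^2\Pi}(o-\nu\zeta)\,\varphi_I(\zeta)\,d\zeta=\varphi_{K(o)}(o),$$

where $\zeta$ occupies the type 3 positions. So the two processes have the same law.

In the simulation, the procedure receives $\sqrt{\pi/2}\,(\widetilde g^{(t)}+W_t')/m$. Generating $W_t'$ requires only the queries and internal randomness. The simulation is therefore a procedure for the noisy oracle.

**Part (b).** In the real process, $W_t$ is Gaussian given all earlier observations. Its covariance $\Sigma_t$ is such that $\Sigma_t^{-1}$ is a principal submatrix of $\Sigma^{-1}$. Whether (C.1) holds in round $t$ is determined before $W_t$ is observed. Suppose it holds.

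Each $D_i-C_i$ is positive semidefinite, with rank at most $T$ and norm at most one. So $\Sigma$ equals the left side of (C.1) minus a positive semidefinite matrix of trace at most $mT^2$. Consequently at most $2T^2L/(\theta\gamma)\le n/4$ eigenvalues of $\Sigma$ lie below $\theta m\gamma/(2L)$. By interlacing, the same holds for $\Sigma_t$.

After projecting away from the span of the queries, at least $n/2$ eigenvalues are still at least $\theta m\gamma/(2L)$. A Gaussian vector with such a covariance, and any mean, has norm at least $c\sqrt{\theta mn\gamma/L}$ with probability $1-e^{-cn}$. Dividing by $m$ gives (b). ∎

### C.4 The likelihood of one column

Consider an admissible procedure for the noisy oracle, with independent mixed columns in $I$. If it stops early, pad it with zero queries. The *transcript* $\mathcal T$ consists of the seed and the answers, and it determines the queries. Define

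$$\zeta^{i,t}=\zeta^{(t)}+\frac{s_t(x_i)\,x_i}{\nu},\qquad\ell_i(x)=\exp\Big(\frac1\nu\sum_ts_t(x)\langle\zeta^{i,t},x\rangle-\frac{\|s(x)\|^2\|x\|^2}{2\nu^2}\Big).$$

Since $\nu\zeta^{i,t}=\widetilde g^{(t)}-\sum_{l\in I\setminus\{i\}}s_t(x_l)x_l$, the function $\ell_i$ is determined by $\mathcal T$ and the other columns $x_{-i}$.

Given the seed and the data, the density of the answers is a product of Gaussian densities. Expanding the squares shows that

$$\text{this density equals }\ \ell_i(x_i)\times(\text{a function of }\mathcal T\text{ and }x_{-i}).\tag{C.2}$$

Let $\mathcal E_i$ be the event that all entries of all $\zeta^{i,t}$ are at most $2L$ in magnitude. It holds w.o.p., because $\nu\ge\Gamma\sqrt n$. Put

$$\alpha=TL^2\sqrt{\theta n}/\nu=TL^2\Gamma\sqrt{n/m}=o(1).$$

We write $\mathbb E_x$ for expectation over a fresh mixed column $x$, with $\mathcal T$ and $x_{-i}$ fixed. On $\mathcal E_i$,

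$$\mathbb E_x\ell_i^2\le C,\qquad|\log\ell_i(x)|\le C\alpha\ \text{ w.o.p. over }x,\qquad\mathbb E_x\ell_i=1+O(\alpha).\tag{C.3}$$

For the first bound, $\log\ell_i(x)\le\sum_t|\langle\zeta^{i,t},x\rangle|/\nu$, which has sub-Gaussian norm at most $CTL\sqrt n/\nu\le1$. For the second, w.o.p. we have $\operatorname{tr}D\le2\theta n$, $\|x\|^2\le2L^2\theta n$ and $|\langle\zeta^{i,t},x\rangle|\le CL^2\sqrt{\theta n}$. The third follows from the first two by Cauchy–Schwarz. Exceptional sets of $x$ contribute negligibly below for the same reason.

### C.5 Proof of Theorem 3.6

Fix $t$ and $j$, and stop the procedure at query $t$. We bound the contribution of each half $I$ separately. By Lemma 4.1(a), we may assume that the procedure uses the noisy oracle for $I$. Put

$$\psi(x)=x_j\mathbf 1\{|x_j|\le L\}\,s_t(x),\qquad M=\max_{s\le t}|q^{(s)}_j|.$$

W.o.p. the truncation affects no data column, and it changes $\mathbb E_x\psi$ negligibly.

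**The bias of one column.** By (C.2),

$$b_i\doteq\mathbb E[\psi(x_i)\mid\mathcal T,x_{-i}]-\mathbb E_x\psi=\frac{\mathbb E_x[(\ell_i-1)\psi]-\mathbb E_x[\ell_i-1]\,\mathbb E_x\psi}{\mathbb E_x\ell_i}.$$

Work on $\mathcal E_i$. Let $x^*$ be $x$ with coordinate $j$ negated, so that $x^*$ has the same law as $x$. Let $\mathcal B=\{x:s(x)\ne s(x^*)\}$.

On $\mathcal B$, some nonzero query $q$ satisfies $|\sum_{k\ne j}q_kx_k|\le|q_jx_j|$. This sum is independent of $x_j$. Given $D$ it is Gaussian, and by admissibility its variance is at least $\theta/2$ w.o.p. Hence

$$\mathbb E_x|x_j|\mathbf 1_{\mathcal B}\le CTM\,\mathbb Ex_j^2/\sqrt\theta+\mathrm{negl}=CTM\sqrt\theta+\mathrm{negl}.\tag{C.4}$$

Off $\mathcal B$ we have $\psi(x^*)=-\psi(x)$, so (C.4) also bounds $|\mathbb E_x\psi|$. Off $\mathcal B$ we further have

$$|\log\ell_i(x)-\log\ell_i(x^*)|\le4TL|x_j|/\nu.$$

Pairing $x$ with $x^*$ and using (C.3),

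$$\big|\mathbb E_x[(\ell_i-1)\psi\mathbf 1_{\mathcal B^c}]\big|=\tfrac12\big|\mathbb E_x[(\ell_i(x)-\ell_i(x^*))\psi(x)\mathbf 1_{\mathcal B^c}]\big|\le CTL\theta/\nu.$$

On $\mathcal B$ we use $|\ell_i-1|\le C\alpha$ together with (C.4). Altogether, on $\mathcal E_i$,

$$|b_i|\le b\doteq C\big(TL\theta/\nu+\alpha TM\sqrt\theta\big),\qquad\mathbb E[\psi(x_i)^2\mid\mathcal T,x_{-i}]\le C\theta.$$

**Summing over columns.** Enumerate $I$, and let $\mathcal F_i$ be generated by $\mathcal T$ and the first $i$ columns. Put $\pi_i=\mathbb P(\mathcal E_i^c\mid\mathcal F_{i-1})$. By Markov's inequality, $\sum_i\pi_i\le L^{-2}$ w.o.p. The quantity $b$ is determined by $\mathcal T$, so the tower property gives

$$\big|\mathbb E[\psi(x_i)\mid\mathcal F_{i-1}]-\mathbb E_x\psi\big|\le b+2L\pi_i,\qquad\mathbb E[\psi(x_i)^2\mid\mathcal F_{i-1}]\le C\theta+L^2\pi_i.$$

By Freedman's inequality, w.o.p.,

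$$\Big|\sum_{i\in I}(\psi(x_i)-\mathbb E_x\psi)\Big|\le mb+CL\sqrt{\theta m}\le CT^2L^2\Gamma\sqrt{\theta m}\,(1+\sqrt nM).$$

Add the two halves, divide by $m$, and use $T^2L^2=o(\Gamma)$. A union bound over $t$ and $j$ completes the proof. ∎

## D Proofs for Section 3.3

### D.1 A perturbed cubic recursion

**Lemma D.1.** *Let $p^{(0)}=\sqrt n\,q^{(0)}$, where $q^{(0)}\in\mathcal S^{(1+)}$ is typical. Suppose that for all $l<k$ and all $j$ we have $p_1^{(l)}\le n$ and*

$$p_j^{(l+1)}=p_j^{(l)}+\mu_l\big((p_j^{(l)})^3+E_j^{(l)}\big),\quad L^{-14}\le\mu_l\le L^{-8},\quad|E_j^{(l)}|\le L^{-2}\max\Big\{1,\max_{s\le l}|p_j^{(s)}|^3\Big\}.$$

*Then $k\le L^{13}$. Moreover, for all $l\le k$ and all $l'$ with $l<l'\le k$,*

$$\|p^{(l)}_{-1}\|_\infty\le\min\{L^2,p_1^{(l)}\},\qquad\|p^{(l)}\|\ge\tfrac14\sqrt n,\qquad\operatorname{dist}(p^{(l')},\mathbb Rp^{(l)})\ge c\sqrt nL^{-14}.$$

*Proof.* Write $\epsilon=L^{-2}$, $P_l=p_1^{(l)}$ and $S_l=\sum_{s<l}\mu_s$. Then $P_l$ increases, and

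$$P_{l+1}\ge P_l(1+w_l),\qquad w_l=(1-\epsilon)\mu_lP_l^2.$$

We bound $S_k$ by sorting the steps into three kinds.

- If $P_l\le L^3$, then $w_l\le\epsilon$ and $P_l^{-2}-P_{l+1}^{-2}\ge2(1-3\epsilon)\mu_l$. These steps contribute at most $P_0^{-2}/(2-6\epsilon)$.
- If $P_l>L^3$ and $w_l\le1$, then $P_l^{-2}-P_{l+1}^{-2}\ge\mu_l/2$. These steps contribute at most $2L^{-6}$.
- If $w_l>1$, then $P_l$ at least doubles. There are at most $2L$ such steps, and they contribute at most $2L^{-7}$.

Since $L^{-2}\le P_0^{-2}\le L^{-1}$, we obtain $2S_k\le(1+5\epsilon)P_0^{-2}$. In particular $S_k\le1/L$ and $k\le L^{13}$.

Define $B_0=P_0\sqrt{1-1/(6L)}$ and $B_{l+1}=B_l+(1+\epsilon)\mu_lB_l^3$. By induction, $\|p_{-1}^{(l)}\|_\infty\le B_l$, and $B_l/P_l$ is nonincreasing because $(1+\epsilon)(1-\frac1{6L})\le1-\epsilon$. Using $(1+w)^{-2}\ge1-2w$,

$$B_l^{-2}\ge B_0^{-2}-2(1+\epsilon)S_k\ge P_0^{-2}/(7L)\ge L^{-4}.$$

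This proves the first displayed claim.

For $j\in H\cup H'$, induction and $S_k\le1/L$ give $p_j^{(l)}=p_j^{(0)}+O(1/L)$. The coordinates in $H$ then give $\|p^{(l)}\|\ge\sqrt n/4$. We also obtain

$$p_j^{(l')}/p_j^{(l)}=1+(S_{l'}-S_l)\big((p_j^{(0)})^2+o(1)\big).$$

Here $(p_j^{(0)})^2$ is at least $4$ on $H$ and at most $1$ on $H'$. So any scalar differs from these ratios by at least $S_{l'}-S_l\ge L^{-14}$, either on all of $H$ or on all of $H'$. This gives the distance bound. ∎

### D.2 Proof of Theorem 3.7

Set $T=\lceil L^{14}\rceil$, $\gamma=L^{-17}$ and $q_*=n^{-1/3}L^4$. Then $\Gamma\le L^{97}$ and $q_*\le\gamma\sqrt\theta/L^2$.

Consider the procedure that follows the clipped schedule but stops before any query that would violate admissibility. W.o.p., $\sup_q\|\xi(q)\|\le\Xi\le\kappa/n$, and each of its queries satisfies

$$|\xi_j(q^{(k)})|\le L^{-30}\kappa n^{-3/2}\Big(1+\sqrt n\max_{l\le k}|q_j^{(l)}|\Big)\quad\text{for all }j.\tag{D.1}$$

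For $m\le n^{10}$, (D.1) follows from Theorem 3.6. For larger $m$ it follows from $\Xi\le n^{-4}$. The rest of the proof is deterministic.

**The induction.** Let $\mathsf H_k$ be the following statement.

- The steps before $k$ are unclipped.
- We have $q_1^{(l)}\le q_*$ for $l<k$, and $q_1^{(k)}\le0.9$.
- There are positive numbers $\Lambda_l$, with $\Lambda_0=1$, such that the vectors $p^{(l)}=\Lambda_l\sqrt n\,q^{(l)}$, $l\le k$, satisfy the hypotheses of Lemma D.1.

Clearly $\mathsf H_0$ holds. Under $\mathsf H_k$, each $\|q_{-1}^{(l)}\|$ is at least $0.43$, so Lemma D.1 gives

$$\tfrac14\le\Lambda_l\le3L^2,\qquad\|q_{-1}^{(l)}\|_\infty\le\min\{4L^2/\sqrt n,\ q_1^{(l)}\}.$$

It also shows that $q^{(0)},\dots,q^{(k)}$ are $cL^{-16}$-separated, and hence $\gamma$-separated.

Write $q=q^{(k)}$. By Proposition 3.4(a),

$$-\bar v_1=q_1\sum_{j\ne1,\ q_j\ne0}q_j^2\Big(\frac{\bar g_j}{q_j}-\frac{\bar g_1}{q_1}\Big)\ge0.\tag{D.2}$$

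**An unclipped step.** Here $\|v\|\le2\kappa L^9/n$. If $q_1>q_*$, then (D.2) and Proposition 3.4(a) would give

$$-\bar v_1\ge c\kappa q_1\min\{q_1^2,\theta\}\ge c\kappa L^{12}/n,$$

which is impossible because $\Xi\le\kappa/n$. So $q_1\le q_*$. The iterates so far are therefore admissible, and both (D.1) and Proposition 3.4(c) apply at $q$.

Put $d=(\lambda(q)q-g(q))/\kappa$. Then

$$d_j=q_j^3(1+O(L^{-3}))-\xi_j/\kappa+\mathrm{negl},\qquad q-\eta_*v=\big(1-nL^{-9}\langle q,d\rangle\big)q+nL^{-9}d.$$

We have $n|\langle q,d\rangle|\le2n\|q\|_4^4+2\le CL^4$, so the coefficient of $q$ is $1+o(1)$. Thus $q^{(k+1)}$ is a positive multiple of

$$p^{(k+1)}\doteq p^{(k)}+\mu_k\Lambda_k^3n^{3/2}d,\qquad\mu_k=\frac{L^{-9}}{\Lambda_k^2\,(1-nL^{-9}\langle q,d\rangle)}\in[L^{-14},L^{-8}].$$

By (D.1),

$$\big|\Lambda_k^3n^{3/2}d_j-(p_j^{(k)})^3\big|\le CL^{-3}|p_j^{(k)}|^3+CL^{-24}\Big(1+\max_{l\le k}|p_j^{(l)}|\Big),$$

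which is within the error allowed in Lemma D.1. Also $p_1^{(k)}\le3L^2\sqrt n\le n$. Finally, the step has length at most $2$, so $q_1^{(k+1)}\le q_*+2/\sqrt5\le0.9$. Hence $\mathsf H_{k+1}$ holds.

**The clipped step.** Since $\mathsf H_k$ forces $k\le L^{13}$, a clipped step occurs at some such $k$, and $\mathsf H_k$ holds there. Now $\|v\|>2\kappa L^9/n$. By Proposition 3.4(b), the component of $v$ orthogonal to both $q$ and $e_1$ has norm at most

$$C\kappa\|q_{-1}\|_\infty^2+\Xi+\mathrm{negl}\le C\kappa L^4/n=o(\|v\|).$$

Let $u=(e_1-q_1q)/\|q_{-1}\|$ be the unit tangent vector pointing toward $e_1$. By (D.2), $\langle v,u\rangle\le\Xi=o(\|v\|)$. Therefore $-v/\|v\|=u+o(1)$.

The step has length $2$, so up to $o(1)$ it rotates $q$ toward $e_1$ by $\arctan2\approx63.43^\circ$. The angle between $q$ and $e_1$ lies in $[25.8^\circ,90^\circ]$. The new angle is thus at most $38^\circ$, and $2\sin19^\circ<2/3$. ∎

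### D.3 Proof of Proposition 3.8

Put $r=q_{-1}/q_1$ and $h=g_{-1}-g_1r$, and define $\bar h$ likewise from $\bar g$. Direct calculation shows that

$$-v_1=q_1^2\langle r,h\rangle,\qquad r^+=r-\frac{\eta}{q_1-\eta v_1}\,h,\tag{D.3}$$

where $r^+$ corresponds to the next iterate.

In case (i), $\|q-e_1\|\le2/3$ implies $\|r\|^2\le2/3$. In case (ii), $q\in\mathcal S^{(1+)}$ implies $1-r_j^2\ge1/(6L)$ and $1+\theta\|r\|^2\le2\theta n$. In both cases Proposition 3.4(a) gives, for $r_j\ne0$,

$$\frac{\bar h_j}{r_j}\ge\frac{\theta(1-r_j^2)}{4(r_j^2+\theta\|r\|^2)^{1/2}(1+\theta\|r\|^2)}\ge\frac{\theta\omega}{4\min\{1,\|r\|\}}.\tag{D.4}$$

**Contraction.** Let $\rho=\|q_{-1}\|$ and $z=\|q-e_1\|\le\sqrt2\rho$. By (D.3) and (D.4), $-\bar v_1\ge\theta\omega\rho/(4\sqrt2)$. Also $|v_1-\bar v_1|\le\rho\|\xi\|$. Hence $-v_1\ge\theta\omega z/12$.

We have $\|v\|\le2\sqrt\theta$, and the normalization in (1.2) is a projection onto the unit ball. So

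$$\|q^+-e_1\|^2\le z^2-\eta\theta\omega z/6+4\eta^2\theta.$$

Suppose $z\le\Delta_k\doteq\Delta\varrho^k$, and recall that $\eta=\omega\Delta_k/48$. The right side is convex in $z$. Evaluating it at $0$ and $\Delta_k$ bounds it by $\Delta_k^2(1-\theta\omega^2/576)\le\Delta_{k+1}^2$. This proves (i).

**Staying in $\mathcal S^{(1+)}$.** In case (ii), $|\bar h_j|\le|\bar g_j|\le\theta$ and $|h_j-\bar h_j|\le\theta\omega/10$. Since $v_1\le0$ and $q_1\ge n^{-1/2}$, each $r_j$ moves by at most $2\eta\theta\sqrt n\le1/4$.

If $|r_j|\le1/2$, then $|r_j^+|\le3/4$. If $|r_j|>1/2$, then (D.4) gives $\operatorname{sign}(r_j)h_j\ge\theta\omega/8-\theta\omega/10>0$, so $|r_j^+|\le|r_j|$. Thus $q^+\in\mathcal S^{(1+)}$, which proves (ii). ∎

## E Proof of Theorem 3.1

By Proposition 3.5 and the sample bounds, w.o.p. $\sup_q\|\xi(q)\|\le\theta/120$ in setting (a), and $\sup_q\|\xi(q)\|\le\theta\omega_0/20\le\theta/120$ in setting (b).

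By Lemma 3.9, with probability at least $1-ne^{-R/(2n)}$, every $i$ has a run that starts in $\mathcal S^{(i+)}\cup\mathcal S^{(i-)}$. Consider the first such run for each $i$. Its initial point is independent of $X$.

A uniform point is typical w.o.p. To see this, write it as a normalized Gaussian vector and apply Chernoff bounds, using the following facts for $Z\sim\mathsf N(0,1)$:

- $\mathbb P(2\le|Z|\le3)>0.04$ and $\mathbb P(\frac12\le|Z|\le1)>0.29$;
- $\mathbb P(|Z|\ge1.1\sqrt L)\ge n^{-0.7}$, while $\mathbb P(|Z|\ge L/2)$ is negligible.

Conditioning on an event of probability at least $1/(2n)$ preserves this. By Theorem 3.7, Proposition 3.8 and a union bound, w.o.p. each of these $n$ runs comes within $\sqrt\theta/100$ of its $\pm e_i$.

It remains to check the selection rule. The population objective $F(q)=\langle q,\bar g(q)\rangle=\mathbb E\|q_\Omega\|$ is $\sqrt\theta$-Lipschitz, and $F(\pm e_i)=\theta$. Also $|f-F|\le\theta/120$ on the sphere. So none of the $n$ runs is discarded.

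Conversely, any run that is kept has $F(q)\le1.06\,\theta$. By (B.1) and Jensen's inequality,

$$F(q)\ge\theta\sum_jq_j^2\big(q_j^2+\theta(1-q_j^2)\big)^{-1/2}\ge\theta\Big(\frac{1+\|q\|_\infty^2}2\Big)^{-1/2}.$$

Hence $\|q\|_\infty\ge7/9$, which puts $q$ within $2/3$ of some $\pm e_i$. Proposition 3.8(i) brings it within $\min\{\varepsilon,1/4\}$ of that vector. The groups in the selection rule therefore correspond exactly to the $n$ columns. The iteration counts follow from $\varrho=1-\theta\omega^2/1200$. ∎

## F Proofs for Section 3.5

Condition (3.1) implies $\theta n\ge\Gamma^6$. So (3.2) holds, and flat sequences are admissible.

### F.1 Proof of Proposition 3.10

We replace the entries in rows $J$ one at a time, first in one half of the data and then in the other. While a half $I$ is being changed, the other half consists of mixed columns with a fixed law. By Lemma 4.1(a), we may pass to a single procedure for the noisy oracle for $I$. It is flat, since it only issues queries of the original procedure.

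Consider the replacement of entry $j$ of column $i$. By (C.2), the ratio of the two densities of $(\mathcal T,x_{-i})$ equals the ratio of the two values of $\mathbb E_x\ell_i$. We will show that on $\mathcal E_i$ these values differ by $o(1/(Nm))$. Both are $1+o(1)$ by (C.3), and $\mathcal E_i$ holds w.o.p. under both laws. Chaining the $Nm$ replacements then proves the proposition.

**Holding the signs fixed.** Fix $\mathcal T$ and $x_{-i}$ in $\mathcal E_i$. Write the fresh column as $x=(a,D^{1/2}G)$, where $a$ is coordinate $j$, and $D,G$ now refer to the other coordinates. Let the columns of $U$ be the Gram–Schmidt vectors of the queries. Let $U_j$ be its $j$th row and $U'$ the remaining rows.

Every row of $U$ has squared norm at most $TL^6/n\le\theta/L^2$. By the Chernoff bounds, w.o.p.

$$U'^\top DU'\succeq\tfrac\theta3I,\qquad\operatorname{tr}D\le2\theta n.$$

Fix such a $D$. There is a vector $b$ with

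$$U'^\top D^{1/2}b=U_j^\top,\qquad\|b\|\le\beta\doteq L^3\sqrt{3T/(\theta n)}.$$

The vector $w=(1,-D^{1/2}b)$ is orthogonal to every query. Put $x^0=(0,D^{1/2}G)$. Shifting the Gaussian variable by $ab$ gives

$$\Phi(a)\doteq\mathbb E_G\,\ell_i(a,D^{1/2}G)=\mathbb E_G\Big[e^{a\langle b,G\rangle-a^2\|b\|^2/2}\,\ell_i(x^0+aw)\Big].$$

The sign vector $s(x^0+aw)=s(x^0)$ does not depend on $a$. Hence $\Psi(a)\doteq\log\ell_i(x^0+aw)$ is a quadratic polynomial in $a$, which we extend to complex $a$.

**A fourth-order expansion.** We have $1/\beta\le\sqrt{\theta n}$, $\|w\|^2\le1+\beta^2$, and

$$|\langle\zeta^{i,t},w\rangle|\le2L\|w\|_1\le2L(1+\beta\sqrt{2\theta n}).$$

Therefore

$$\sup_{|a|\le1/\beta}|\Psi(a)|\le\frac1\nu\sum_t|\langle\zeta^{i,t},x^0\rangle|+\frac{CTL\sqrt{\theta n}}\nu+\frac{CT(\|x^0\|^2+\theta n)}{\nu^2}.$$

As a function of $G$, the right side has sub-exponential norm at most $C\alpha=o(1)$. So $\sup_{|a|\le1/\beta}|e^{\Psi(a)}-1|$ has $L^2$ norm at most $C\alpha$.

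The factor $e^{a\langle b,G\rangle-a^2\|b\|^2/2}$ has mean one, and its supremum over the same disc has bounded $L^2$ norm. Thus $\Phi$ is holomorphic on the disc and satisfies $|\Phi-1|\le C\alpha$ there. By Cauchy's estimates, for real $|a|\le1/(2\beta)$ it differs from its cubic Taylor polynomial by at most $C\alpha\beta^4a^4$.

The two laws of $a$ have the same first three moments, and both have fourth moment at most $3\theta$. The event $|a|>1/(2\beta)\ge L$ and the exceptional values of $D$ contribute negligibly, by (C.3) and Cauchy–Schwarz. So the two values of $\mathbb E_x\ell_i$ differ by at most $C\alpha\beta^4\theta+\mathrm{negl}$. Finally, (3.1) gives

$$Nm\,\alpha\beta^4\theta\le CT^3L^{16}\,\Gamma\,\frac{\sqrt m}{\theta n^{3/2}}\le C\,\Gamma^{19/3-15/2}=o(1).\qquad∎$$

### F.2 Proof of Theorem 3.2

Include the Haar matrix $A$ in the procedure's seed, and express all vectors in the coordinates $A^\top q$. The resulting procedure is equivariant in law: replacing $X$ by $OX$, for an orthogonal $O$, multiplies the queries and the output by $O$.

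Apply Gram–Schmidt to the queries followed by the output, and call the result $u^{(1)},\dots,u^{(T+1)}$. Use zero where there is no new direction. Put $B=20\sqrt N$. It suffices to show that w.o.p. $\|u^{(t)}\|_\infty\le B/\sqrt n$ for all $t$, because $B\sqrt{(T+1)/n}\le30L\sqrt{T/n}$.

Fix $t$, $j$, and a set $J\ni j$ of size $N$. Modify the procedure to stop and output $u=u^{(t)}$ as soon as this vector is determined. Let it abort with output $u=0$ before any query whose Gram–Schmidt vector violates

$$\|u^{(s)}_{J^c}\|_\infty\le B/\sqrt n,\qquad\|u^{(s)}_J\|\le B\sqrt{N/n}.$$

The modified procedure is flat, and it is equivariant under orthogonal maps of the coordinates in $J$. Define the events

$$E=\{\|u_J\|>B/\sqrt n\},\qquad E'=\{|u_k|\ge5/\sqrt n\text{ for at least }N/2\text{ indices }k\in J\}.$$

If the desired bound first fails at index $t$, and does so in coordinate $j$, then $E$ occurs.

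Under $\mathbb P_J$, the direction of $u_J$ is uniform given its norm. With probability tending to one, at least half the coordinates of a uniform unit vector in $\mathbb R^N$ have magnitude at least $1/(4\sqrt N)$. So $\mathbb P_J(E)\le2\,\mathbb P_J(E')$. Applying Proposition 3.10 twice gives

$$\mathbb P(E)\le8\,\mathbb P(E')+\mathrm{negl}.$$

Under $\mathbb P$, the vector $u^{(t)}$ of the unmodified procedure has exchangeable coordinates, and at most $n/25$ of them have magnitude $5/\sqrt n$ or more. Since $u\in\{0,u^{(t)}\}$,

$$\mathbb P(E')\le2^N25^{-N/2}=(2/5)^N,$$

which is negligible. A union bound over $t$ and $j$ completes the proof. ∎

### F.3 Proof of Corollary 3.3

Apply Theorem 3.2 to the procedure that follows (1.2) and outputs the current iterate as soon as that iterate violates separation or $T$ queries have been made. W.o.p. its queries and output have entries at most $30L\sqrt{T/n}$. Apply Lemma 4.1(b) to the same procedure, stopped before any inadmissible query. We work on these two events and that of Proposition 3.5.

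Suppose that $q^{(0)},\dots,q^{(k)}$ are $\gamma$-separated, with $k<T$, and let $V$ be their span. These iterates are admissible. By Proposition 3.4(b) and (3.1),

$$\|v(q^{(k)})\|\le C\kappa TL^2/n+\Xi\le C\sqrt{\theta nL/m}.$$

If step $k$ has length at least $\delta$, then Lemma 4.1(b) gives

$$\operatorname{dist}(q^{(k+1)},V)\ge\frac\delta{\sqrt2}\cdot\frac{\operatorname{dist}(g(q^{(k)}),V)}{\|v(q^{(k)})\|}\ge\frac{c\delta\sqrt\gamma}L=c\gamma\sqrt L\ge\gamma.$$

So separation persists as long as the steps have length at least $\delta$, and the bound of Theorem 3.2 applies to all these iterates. ∎
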